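# Learning the Confidence Radius against Adaptive Adversaries: Lower Bounds and a Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $S$-sparse linear bandits in which a multi-armed bandit algorithm, the *tuner*, picks the confidence radius in each round. Jin, Jang and Cesa-Bianchi analyze this scheme with Exp3 as the tuner and ask whether their bound is pessimistic. We determine its worst-case regret, up to logarithmic factors, for the whole family of Tsallis tuners, from the log-barrier ($\beta=0$) to Exp3 ($\beta=1$). At the standard learning rate and without forced exploration, the regret is $(Sd)^{\frac{1-\beta}{1-2\beta}}\sqrt T$ for $\beta<1/2$ and $Sd\,T^{\frac1{2\beta}}$ for $\beta>1/2$, capped at $T$. For $\beta=1/2$, which is the minimax optimal bandit algorithm, the regret is linear. We also show that the bound of Jin et al. is tight whenever the forced exploration probability is at least $1/(Sd)$, and that no tuner with the guarantee of Exp3 does better. The lower bounds use three actions per round and hold for every valid forecaster.

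## 1 Introduction

In a stochastic linear bandit, a learner repeatedly picks a vector $A_t$ from a set $\mathcal A_t\subset\mathbb R^d$ and is paid $\langle A_t,\theta_*\rangle$ plus noise, where $\theta_*$ is unknown. Optimistic algorithms play the action that looks best over a confidence ellipsoid, whose radius governs their regret. A squared radius of order $d$ gives the $\tilde O(d\sqrt T)$ bound of `OFUL` [1]. If $\theta_*$ has at most $S$ nonzero coordinates, a squared radius of order $S$ around a suitable center gives the optimal bound $\tilde O(\sqrt{SdT})$ [2, 15].

When $S$ is unknown, so is the right radius. Jin et al. [13] keep a geometric hierarchy of radii and propose two ways to choose among them. `SparseLinUCB` draws the radius from a fixed distribution and has regret $\tilde O(S\sqrt{dT})$. `AdaLinUCB` lets Exp3 learn the distribution, but forces the largest radius with probability $q$. Its guarantee is
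$$\tilde O\big(d\sqrt{qT}+\sqrt{SdT/q}\big).\tag{1}$$
This is vacuous at $q=0$, the value at which `AdaLinUCB` wins their experiments. Their third open problem asks for a better bound.

An improvement could come from a sharper analysis. It could also come from replacing Exp3 with a better bandit algorithm, and the obvious candidate is the minimax optimal one based on the $1/2$-Tsallis entropy [3, 6, 19]. We determine what each route can achieve.

**Main contributions.** We assume that $S$ is at least polylogarithmic in $T$ and that $T\ge d^4$. Complete proofs are in the appendices.

- We give matching upper and lower bounds for every Tsallis tuner (Theorem 2). They cover, up to logarithmic factors, all learning rates at which the tuner's own regret guarantee is below $\sqrt{SdT}$.
- At all of these learning rates, the $1/2$-Tsallis tuner has regret $\Omega(T)$. At the standard rate, every $\beta\in[1/2,1)$ has regret polynomially worse than $\sqrt T$, although $\beta=1$ does not.
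- We find the regret of `AdaLinUCB` for every $q$ (Theorem 3). The bound (1) is tight for $q\ge1/(Sd)$. For smaller $q$ the regret is $\tilde\Theta(Sd\sqrt T)$, a factor $S$ above `OFUL`.
- Any tuner whose regret against the best radius is at most $\rho$ suffers regret $\Omega(\min\{T,\sqrt{SdT/q},SdT/\rho\})$, even if it knows $\theta_*$ (Theorem 1).

**Technical challenges.** A large radius that is rarely played keeps proposing exploratory actions, so it keeps looking bad to the tuner. The elliptical potential lemma limits this effect. If a safe radius has gap $\Delta_t$ in round $t$, then $\sum\Delta_t^2=\tilde O(Sd)$ over the rounds in which it is played. Our first step is a converse: an adversary can realize any schedule of gaps within this budget, while keeping on offer a better action that no radius selects.

The budget is charged only when a large radius is played. Once the tuner lowers the probability $u$ of the large radii, the adversary can afford larger gaps, which lower $u$ further. The difficulty is to locate where this process stops. With learning rate $\eta$, there are two obstacles.

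The first is time. Halving $u$ within the budget takes about $u^{2\beta-1}/(\eta^2Sd)$ rounds, which stops the adversary when $\beta<1/2$. The second is the variance of the importance-weighted estimates. Overcoming it requires a gap of order $\eta u^{-\beta}$, so for $\beta>1/2$ the process stops at $u\approx\eta^{1/\beta}$. At $\beta=1/2$, the gaps become constant over a constant fraction of the horizon before either obstacle is met.

**Table 1.** Worst-case regret at the learning rate used in [13], up to logarithmic factors and capped at $T$.

| Reference | Tuner | Forced exploration | Regret | Bound |
|---|---|---|---|---|
| [13] | Exp3 | $q>0$ | $d\sqrt{qT}+\sqrt{SdT/q}$ | upper |
| **This paper** | Exp3 | $q\ge0$ | $d\sqrt{qT}+\min\{\sqrt{SdT/q},Sd\sqrt T\}$ | tight |
| **This paper** | $1/2<\beta<1$ | none | $Sd\,T^{1/(2\beta)}$ | tight |
| **This paper** | $\beta=1/2$ | none | $T$ | tight |
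| **This paper** | $0\le\beta<1/2$ | none | $(Sd)^{(1-\beta)/(1-2\beta)}\sqrt T$ | tight |

### 1.1 Additional related work

**Model selection.** Agarwal et al. [4] identify the starvation of base algorithms as the main danger for a bandit master. They rank the log-barrier ahead of the Tsallis entropy, and the latter ahead of Exp3, by how fast probabilities decay with the loss. In our setting the regret is not monotone along this ranking. Arora et al. [5] use a $1/2$-Tsallis master successfully, but with modified updates that our lower bound for Tsallis tuners does not cover. Lower bounds with the product form of Theorem 1 appear in [16, 17, 18]. They compare environments that are hard to distinguish, so they do not apply to a tuner that knows $\theta_*$.

**Parameter tuning.** Ding et al. [9] tune the radius with Exp3 and prove an $\tilde O(T^{2/3})$ bound for i.i.d. action sets. Kang et al. [14] treat continuous parameters. Ben Yahmed et al. [7] show that a small *fixed* radius can have linear regret on a polytope. In our examples a safe radius is available throughout, and the tuner learns to avoid it. The fluctuations of Tsallis-INF under fixed gaps are studied in [20].

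**Adaptive adversaries.** Jin [12] proves minimax lower bounds by correlating one action with the learner's estimation error. Our hidden action uses the same principle. We build it from observed sign errors, as in the boosting attack of Blum and Hardt [8]. Our control of the tuner's probabilities uses the drift method of Hajek [11].

## 2 Problem definition

We use the model in which [13] analyzes `AdaLinUCB`. In each round $t\in[T]$:

1. The adversary presents a compact subset $\mathcal A_t$ of the Euclidean unit ball.
2. The learner plays $A_t\in\mathcal A_t$.
3. The learner observes $X_t=\langle A_t,\theta_*\rangle+\varepsilon_t$.

Here $\|\theta_*\|_2\le1$, and the $\varepsilon_t\in[-1,1]$ are independent with mean zero. The adversary may randomize, and it sees the learner's past actions. An *instance* consists of $\theta_*$, the noise distributions and the adversary. It is $S$-sparse if $\|\theta_*\|_0\le S$.

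Let $A_t^*$ be an optimal action in $\mathcal A_t$ and let $R_T=\sum_t\langle A_t^*-A_t,\theta_*\rangle$. We write $\mathcal R_T(S)$ for the supremum of $\mathbb E[R_T]$ over $S$-sparse instances.

### 2.1 Tuning over a hierarchy of confidence sets

A *forecaster* computes a number $\hat X_t$ from $(A_s,X_s)_{s\le t}$. Let
$$V_t=I+\sum_{s\le t}A_sA_s^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{s\le t}A_s\hat X_s .$$
For $i\in[n]$, the squared radius $\alpha_i=2^i\log T$ proposes the action $A_t^i\in\mathcal A_t$ that maximizes
$$\mathrm{UCB}_t^i(a)=\langle a,\hat\theta_{t-1}\rangle+\sqrt{\alpha_i}\,\|a\|_{V_{t-1}^{-1}} .$$
Ties are broken by a fixed rule that depends only on the set of maximizers.

**Assumption 1.** There is a $\kappa$, bounded by a fixed power of $\log T$, such that $d\le\alpha_n\le\kappa d$ and the following holds. For each $S\in[d]$ there is an index $o$ with $\alpha_o\le\kappa S$ such that, on every $S$-sparse instance and for every learner, the event
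$$\mathcal E=\big\{\,|\hat X_t|\le T\ \text{ and }\ \|\hat\theta_{t-1}-\theta_*\|_{V_{t-1}}^2\le\alpha_o\ \text{ for all }t\in[T]\,\big\}$$
has probability at least $1-1/T$.

For the forecaster `SeqSEW` [10], whose predictions are clipped, this is the confidence bound of [13, Sections 2.1 and 3]. Our lower bounds use $\mathcal E$ only with $\alpha_n$ in place of $\alpha_o$. They therefore also cover ridge regression, $\hat X_t=X_t$, when the largest radius is a valid `OFUL` radius.

In each round an independent coin $Z_t$ equals one with probability $q\in[0,1]$. If $Z_t=1$, then $I_t=n$. Otherwise a *tuner* draws $I_t\in[n]$ using the past and $\mathcal A_t$. The learner plays $A_t=A_t^{I_t}$. The tuner has *tuning regret* at most $\rho>0$ if, on every $S$-sparse instance,
$$\max_{i\in[n]}\ \mathbb E\sum_{t:Z_t=0}\langle A_t^i-A_t,\theta_*\rangle\le\rho .$$

Let $L$ be the largest of $\kappa$, $n$, $\log T$ and a sufficiently large absolute constant. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $L$. Unless stated otherwise, we assume
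$$L^{11}\le S\le d\le T^{1/4}.$$

## 3 A lower bound for every no-regret tuner

All our lower bounds come from one construction. It presents the tuner with a bandit problem that has two reward levels and a budget.

Let $T_0=d^2$ and $B_k=\alpha_kd/2$. Let $k_S$ be the largest index with $\alpha_{k_S}\le S/30000$, so that $k_S<n$ and $B_{k_S}\ge Sd/120000$. A *schedule* is a deterministic sequence $\Delta_t\in[0,1/12]$ that vanishes for $t\le T_0$. Given a schedule and an index $k$, round $t$ is *live* if
$$\sum_{s<t}\Delta_s^2\,\mathbb 1\{I_s>k\}\le B_k .$$

**Lemma 1.** *Fix a schedule and an index $k$ with $k_S\le k<n$. There is a distribution over $S$-sparse instances with $|\mathcal A_t|\le3$ such that, for every tuner, the following hold on an event $\mathcal G$ of probability at least $1-4/T$.*

1. *If $t\le T_0$ or $t$ is not live, all radii propose the same action.*
2. *If $t>T_0$ is live, then $\langle A_t^i,\theta_*\rangle=-\Delta_t\mathbb 1\{i>k\}$ for all $i\in[n]$.*
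3. *If $t>T_0$ is live and $k=k_S$, then $\langle A_t^*,\theta_*\rangle=\Delta_t$.*

*The first $T_0$ rounds do not depend on the schedule.*

A tuner with small tuning regret must avoid the radii above $k$. It then never exhausts the budget, and it pays at least $\Delta_t$ in every round.

**Theorem 1.** *Every tuner with tuning regret at most $\rho$ satisfies*
$$\mathcal R_T(S)=\Omega\left(\min\left\{T,\ \sqrt{\frac{SdT}{q}},\ \frac{SdT}{\rho}\right\}\right).$$

**Remark 1.** The same proof gives $\Omega(\min\{T,\sqrt{SdT/Q}\})$ when $I_t$ is drawn from a fixed distribution with mass $Q$ above $k_S$. The distribution with parameter $C\ge1$ that [13] uses for `SparseLinUCB` has $Q\le C^22^{-k_S}$. Hence the term $(S/C)\sqrt{dT}$ in its analysis is also tight up to logarithmic factors.

## 4 The regret of Tsallis tuners

For $\beta\in[0,1]$ and $p\in(0,1]$, let $\xi(p)=\int_p^1s^{\beta-2}\,ds$. The *$\beta$-Tsallis tuner* with learning rate $\eta$ starts from the uniform distribution $P_1$. In a round with $Z_t=0$, it draws $I_t\sim P_t$ and sets
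$$\ell_t=\frac{2-X_t}{4},\qquad \hat\ell_{t,i}=\frac{\ell_t\mathbb 1\{I_t=i\}}{P_{t,i}},\qquad \xi(P_{t+1,i})=\xi(P_{t,i})+\eta\hat\ell_{t,i}-\nu_t ,$$
where $\nu_t\ge0$ normalizes $P_{t+1}$. In a forced round, $P_{t+1}=P_t$.

This is mirror descent with the Tsallis entropy. For $\beta=1$ we have $\xi(p)=-\log p$, and the resulting algorithm is exactly `AdaLinUCB`. Every $\beta$ has tuning regret $\tilde O(1/\eta+\eta T)$ by Lemma 6. Up to logarithmic factors, this is below $\sqrt{SdT}$ precisely when
$$\frac{L^{10}}{\sqrt{SdT}}\le\eta\le\frac1{L^{10}}\sqrt{\frac{Sd}T}.\tag{2}$$
Although these tuners share the same guarantee, they behave very differently.

**Theorem 2.** *Fix $\beta\in[0,1]$, let $q=0$, and let $\eta$ satisfy (2). The $\beta$-Tsallis tuner has*
$$\mathcal R_T(S)=\begin{cases}\tilde\Theta\Big(\min\Big\{T,\ \sqrt{SdT}\,\big(\eta\sqrt{SdT}\big)^{\frac1{1-2\beta}}\Big\}\Big)&\text{if }\beta<1/2,\\[4pt] \Theta(T)&\text{if }\beta=1/2,\\[4pt] \tilde\Theta\big(\min\{T,\ Sd\,\eta^{-1/\beta}\}\big)&\text{if }\beta>1/2.\end{cases}$$
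*The hidden powers of $L$ may depend on $\beta$.*

The learning rate $\eta_0=\sqrt{(\log n)/(nT)}$ of [13] satisfies (2), and substituting it gives the last three rows of Table 1. The exponent of $T$ equals $1/2$ for $\beta<1/2$, jumps to $1$ at $\beta=1/2$, and returns to $1/2$ only at $\beta=1$. By comparison, drawing the radius uniformly at random has regret $\tilde O(d\sqrt T)$ [13, Section 3].

Theorem 2 also shows that the term $SdT/\rho$ in Theorem 1 is tight up to logarithmic factors. Within (2), the log-barrier attains it with $\eta\approx1/\rho$, and Exp3 attains it with $\eta\approx\rho/T$.

**Forced exploration.** We now return to the question of [13].

**Theorem 3.** *For every $q\in[0,1]$, `AdaLinUCB` with learning rate $\eta_0$ has*
$$\mathcal R_T(S)=\tilde\Theta\Big(d\sqrt{qT}+\min\big\{\sqrt{SdT/q},\ Sd\sqrt T\big\}\Big).$$

Thus (1) can be improved only for $q<1/(Sd)$. Even if $q$ is chosen with knowledge of $S$, the regret is $\tilde\Omega(S^{1/4}d^{3/4}\sqrt T)$.

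**Remark 2.** By Theorem 1, doing better at $q=0$ requires a *larger* tuning regret. This is also sufficient. By Lemmas 3 and 6, Exp3 with $\eta=\sqrt{d/T}$ matches the $\tilde O(S\sqrt{dT})$ bound of `SparseLinUCB`.

## 5 Limitations and open problems

Our lower bounds concern algorithms that choose among the optimistic actions $A_t^i$. They are not minimax bounds over all algorithms, so they do not settle the first two open problems of [13]. They are also worst-case statements, and they do not contradict the experiments of [13], which use a fixed random action set. We have not optimized the powers of $L$.

Two questions remain.

1. Does Theorem 2 hold for oblivious action sets? Our adversary uses the learner's past actions to build both of its nonzero actions.
2. What happens with decreasing learning rates or other loss estimators? Theorem 1 covers such tuners, but Theorem 2 does not.

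## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[2] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Online-to-confidence-set conversions and application to sparse stochastic bandits. AISTATS, 2012.

[3] J. Abernethy, C. Lee, A. Tewari. Fighting bandits with a new kind of smoothness. NeurIPS, 2015.

[4] A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.

[5] R. Arora, T. Marinov, M. Mohri. Corralling stochastic bandit algorithms. AISTATS, 2021.

[6] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

[7] A. Ben Yahmed, M. Abeille, D. Janz, C. Calauzènes. Does LinUCB need valid confidence sets? arXiv:2611.04641.

[8] A. Blum, M. Hardt. The Ladder: a reliable leaderboard for machine learning competitions. ICML, 2015.

[9] Q. Ding, Y. Kang, Y.-W. Liu, T. Lee, C.-J. Hsieh, J. Sharpnack. Syndicated bandits: a framework for auto tuning hyper-parameters in contextual bandit algorithms. NeurIPS, 2022.

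[10] S. Gerchinovitz. Sparsity regret bounds for individual sequences in online linear regression. COLT, 2011.

[11] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. Advances in Applied Probability, 1982.

[12] T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.

[13] T. Jin, K. Jang, N. Cesa-Bianchi. Sparsity-agnostic linear bandits with adaptive adversaries. NeurIPS, 2024. arXiv:2406.01192.

[14] Y. Kang, C.-J. Hsieh, T. Lee. Online continuous hyperparameter optimization for generalized linear contextual bandits. arXiv:2302.09440.

[15] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[16] T. Marinov, J. Zimmert. The Pareto frontier of model selection for general contextual bandits. NeurIPS, 2021.

[17] A. Pacchiano, M. Phan, Y. Abbasi-Yadkori, A. Rao, J. Zimmert, T. Lattimore, C. Szepesvári. Model selection in contextual stochastic bandit problems. NeurIPS, 2020.

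[18] Y. Zhu, R. Nowak. Pareto optimal model selection in linear bandits. AISTATS, 2022.

[19] J. Zimmert, Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. JMLR, 2021.

[20] The dynamics of Tsallis-INF in stochastic bandits: characterizing logarithmic regret via a Markov process limit. arXiv:2612.42828.

## A Notation

| Symbol | Description |
|---|---|
| $\mathbb E_t$ | expectation given everything determined before $I_t$ is drawn, including $\mathcal A_t$ and $Z_t$ |
| $\lVert a\rVert_{[t]}$ | the width $\lVert a\rVert_{V_{t-1}^{-1}}$ |
| $\bar\ell_{t,i}$ | the mean loss $(2-\langle A_t^i,\theta_*\rangle)/4\in[1/4,3/4]$ |
| $f$ | the inverse of $\xi$, which is convex and satisfies $f'=-f^{2-\beta}$ |
| $\delta_{t,i}$ | the increment $\xi(P_{t+1,i})-\xi(P_{t,i})$ |
| $\tilde P_t$ | the distribution proportional to $P_{t,i}^{2-\beta}$ |

Condition (2) implies $1/T\le\eta\le L^{-10}$, and we assume these two inequalities for every Tsallis tuner below. We often use
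$$\xi(v/2)-\xi(v)\ge v^{\beta-1}/2\qquad\text{for }v\in(0,1].\tag{3}$$
Lemmas 5–7 are in Appendix E and do not depend on the other results.

## B Analysis of general tuners

### Proof of Lemma 1

**The instance.** Let $h=\lfloor S/3\rfloor\ge S/4$ and $\mu=1/(2\sqrt h)$. Draw independent uniform signs $s_1,\dots,s_h$ and set
$$\theta_*=\mu\sum_{j\le h}s_je_j+\tfrac12e_d .$$
Let $\mathcal U$ be the span of the other $D=d-h-1\ge d/2$ basis vectors. The noise is i.i.d. with density $\varphi(x)=\cos^2(\pi x/2)$ on $[-1,1]$.

**The first $T_0$ rounds.** For $j=1,\dots,h$ in turn, the adversary offers $\{e_j\}$ for $m=\lfloor h/10\rfloor$ rounds, and then offers the probe $\{T^{-2}e_j,-T^{-2}e_j\}$ once. Next it offers $\{e_d\}$ for $\lceil1600\alpha_n\rceil$ rounds. This takes fewer than $d^2$ rounds, and it offers $\{0\}$ in the rest.

The two actions in a probe have equal width, so all radii propose the same one. Its sign $\hat s_j$ satisfies $\hat s_j\hat\theta_{t-1,j}\ge0$, where $t$ is the round of the probe.

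The vector $b=2e_d$ has $\langle b,\theta_*\rangle=1$. For $t>T_0$ we have $V_{t-1}\succeq I+1600\alpha_ne_de_d^\top$, so on $\mathcal E$,
$$\sqrt{\alpha_n}\,\|b\|_{[t]}\le\tfrac1{20},\qquad|\langle b,\hat\theta_{t-1}\rangle-1|\le\tfrac1{20}.\tag{4}$$

**The hidden action.** Since $\|(\sqrt\varphi)'\|_{L^2}=\pi/2$, the square roots of $\varphi(\cdot-\mu)$ and $\varphi(\cdot+\mu)$ are within $\pi\mu$ in $L^2$. Squared Hellinger distance is subadditive over products. Hence the laws of the $m$ rewards of $e_j$ under $s_j=1$ and $s_j=-1$ are within $\pi\mu\sqrt m\le1/2$ in total variation.

The earlier history is independent of $s_j$. Given that history and the earlier signs, we therefore have $\hat s_j\ne s_j$ with probability at least $1/4$. By Azuma's inequality, $\mathcal W=\{j:\hat s_j\ne s_j\}$ has at least $h/8$ elements, except with probability $e^{-h/32}\le1/T$. In that case define
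$$v=\frac1{\mu|\mathcal W|}\sum_{j\in\mathcal W}s_je_j,\qquad\text{so that}\quad\langle v,\theta_*\rangle=1,\quad\|v\|_2^2\le32 .$$
The adversary can compute $v$ from $\theta_*$ and the played actions.

For $j\in\mathcal W$, the sum $s_j\sum_\tau A_{\tau,j}\hat X_\tau$ is nonpositive before the probe. On $\mathcal E$ it is at most $1/T$ after the probe. Moreover, $V_{T_0}$ is diagonal and its first $h$ diagonal entries are at least $h/10$. So on $\mathcal E$, for $t=T_0+1$,
$$\langle v,\hat\theta_{t-1}\rangle\le\frac{10}{\mu hT}\le0.01,\qquad\|v\|_{[t]}^2\le\frac{320}h\le\frac{1280}S.\tag{5}$$
As long as the later actions played vanish on the first $h$ coordinates, those rows of $V_t$ and those coordinates of $\hat\theta_t$ do not change. In that case (5) continues to hold.

**The decoy.** In round $t>T_0$, choose a basis $c_1,\dots,c_D$ of $\mathcal U$ that is orthogonal for the Euclidean inner product and orthonormal for the inner product given by $V_{t-1}^{-1}$. Such a basis exists by simultaneous diagonalization. With fresh uniform signs $\sigma_j$ and $\chi=1.2\sqrt{\alpha_k}$, set
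$$w_t=\frac1{\sqrt D}\sum_j\sigma_jc_j,\qquad g_t=\frac{w_t}\chi-b .$$
Then $\|w_t\|_{[t]}=1$ and $\langle g_t,\theta_*\rangle=-1$. Bessel's inequality gives
$$\sum_j\langle c_j,y\rangle^2\le\|y\|_{V_{t-1}}^2\qquad\text{for all }y\in\mathbb R^d.\tag{6}$$
Apply (6) to $y=\hat\theta_{t-1}-\theta_*$, and note that $\langle w_t,\theta_*\rangle=0$. Given any past with $\|y\|^2_{V_{t-1}}\le\alpha_n$, Hoeffding's inequality shows that
$$|\langle w_t,\hat\theta_{t-1}\rangle|\le\chi/20\tag{7}$$
fails with probability at most $2\exp(-\chi^2D/(800\alpha_n))\le2/T^2$.

Let $\mathcal G$ be the event that $\mathcal E$ holds, $|\mathcal W|\ge h/8$, and (7) holds for all $t>T_0$. Then $\mathbb P(\mathcal G)\ge1-4/T$.

**The action sets.** In round $t>T_0$, the adversary sums $\Delta_s^2$ over the earlier rounds in which the decoy $\Delta_sg_s$ was played. If the sum exceeds $B_k$, it offers $\{0\}$. Otherwise it offers
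$$\mathcal A_t=\{0,\ \Delta_tg_t,\ \Delta_t(2v-b)\},$$
omitting the third action unless $k=k_S$ and $|\mathcal W|\ge h/8$. The mean rewards are $0$, $-\Delta_t$ and $\Delta_t$.

We check that these actions lie in the unit ball. First, $\|2v-b\|_2^2\le132<12^2$. Next, let $\tau_t$ be the average of the diagonal entries of $V_t$ over the coordinates of $\mathcal U$. Summing (6) over the standard basis of $\mathcal U$ gives
$$\|w_t\|_2^2=\frac1D\sum_j\|c_j\|_2^2\le\tau_{t-1}.$$
We have $\tau_{T_0}=1$. Only a play of the decoy changes $\tau_t$, and it multiplies $\tau_t$ by at most $1+\Delta_t^2/(D\chi^2)$. Since $B_k\le D\chi^2$, we have $\tau_{t-1}\le e$ whenever the decoy is offered. Thus $\|g_t\|_2\le3$.

**The proposals.** Work on $\mathcal G$. Consider a round with $\Delta_t>0$ in which the decoy is offered, and assume inductively that the third action has not yet been played. Let $y_i=\sqrt{\alpha_i}/\chi$. By (4) and (7),
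$$|\mathrm{UCB}_t^i(g_t)-(y_i-1)|\le0.15 .$$
For $i\le k$ we have $y_i\le5/6$, so $\mathrm{UCB}_t^i(g_t)<0$. For $i>k$ we have $y_i\ge\sqrt2/1.2>1.17$, so $\mathrm{UCB}_t^i(g_t)>0$.

If $k=k_S$, then (5) gives $\chi\|v\|_{[t]}\le1/4$. By (4) and (5),
$$\mathrm{UCB}_t^i(2v-b)\le\frac{y_i}2-0.88<\frac{y_i-1.15}2\le\max\{0,\mathrm{UCB}_t^i(g_t)\}.$$
Since $\mathrm{UCB}_t^i$ is positively homogeneous, the radii $i\le k$ propose $0$ and the others propose the decoy. This completes the induction. It also shows that on $\mathcal G$ the adversary's sum is the one that defines live rounds. All three claims follow. ∎

### Proof of Theorem 1

Apply Lemma 1 with $k=k_S$ and $B=B_k$. For $t>T_0$, use the constant gap
$$\Delta=\min\Big\{\frac1{12},\ \sqrt{\frac B{8qT}},\ \frac B{8\rho}\Big\}.$$
Let $N$ count the live rounds $t>T_0$ with $I_t>k$, and let $N_0$ count those among them with $Z_t=0$.

The sum $\sum_{t:Z_t=0}\langle A_t^1-A_t,\theta_*\rangle$ equals $\Delta N_0$ on $\mathcal G$, and it is always at least $-2T$. Hence $\Delta\,\mathbb E[N_0\mathbb 1_{\mathcal G}]\le\rho+8$, and
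$$\mathbb E[\Delta^2N\mathbb 1_{\mathcal G}]\le\Delta^2qT+\Delta(\rho+8)\le B/2 .$$
If some round is not live, then $\Delta^2N>B$. By Markov's inequality, with probability at least $1/2-4/T$, the event $\mathcal G$ holds and all rounds are live. In that case $R_T\ge\Delta(T-T_0)$. Since $R_T\ge0$ always, some instance has $\mathbb E[R_T]=\Omega(\Delta T)$.

For Remark 1, take $\Delta=\min\{1/12,\sqrt{B/(2QT)}\}$ and use $\mathbb E[N]\le QT$. ∎

## C Analysis of Tsallis tuners

### C.1 The lower bounds of Theorem 2

Let $k=k_S$, $B=B_k$, $\Lambda=L^5$ and $Q_t=\sum_{i>k}P_{t,i}$. The *ideal run* agrees with the run on the instance of Lemma 1 up to round $T_0$. Afterwards it feeds the tuner the rewards $-\Delta_t\mathbb 1\{I_t>k\}+\varepsilon_t$, regardless of the budget. In this run $\bar\ell_{t,i}=1/2+\Delta_t\mathbb 1\{i>k\}/4$ for $t>T_0$.

Couple the two runs by using the same noise and the same random numbers to draw $I_t$. On $\mathcal G$ they coincide for as long as the rounds are live. It therefore suffices to find a schedule for which the ideal run satisfies
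$$\mathbb P\Big(\sum_t\Delta_t^2\mathbb 1\{I_t>k\}\le B\Big)\ge\frac23 .\tag{8}$$
Lemma 1 then gives $\mathcal R_T(S)\ge\frac12\sum_t\Delta_t$.

**Lemma 2.** *Let $1/T\le u\le1/(4n)$. Consider $N\le T$ consecutive rounds of the ideal run with a constant gap $\Delta$ such that*
$$\Delta\ge\Lambda\eta u^{-\beta},\qquad N\eta\Delta\ge\Lambda u^{\beta-1}.\tag{9}$$
*Suppose that $\max_{i>k}P_{t,i}\le u$ at the start. Then, with conditional probability at least $1-T^{-2}$, this maximum is at most $2u$ throughout and at most $u/2$ at the end.*

*Proof.* Index the distributions by $t=0,\dots,N$, and let $\sigma$ be the first $t$ at which the maximum exceeds $2u$. Fix $i>k$ and put $\lambda=32u^{1-\beta}\log T$. By Lemma 5, $\lambda\delta_{t,i}\ge-\lambda\eta n\ge-1$.

For $t<\sigma$ we have $Q_t\le1/2$, so $\sum_{j\le k}\tilde P_{t,j}\ge\sum_{j\le k}P_{t,j}^2\ge1/(4n)$. Lemma 5 then gives $\mathbb E_t\delta_{t,i}\ge\eta\Delta/(16n)$.

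If also $P_{t,i}\ge u/4$, then $\mathbb E_t\delta_{t,i}^2\le5\eta^2n^2/u$. Using $e^{-y}\le1-y+y^2$ for $y\ge-1$ and the first condition in (9),
$$\mathbb E_te^{-\lambda\delta_{t,i}}\le1-\lambda\eta\Big(\frac\Delta{16n}-160n^2\eta u^{-\beta}\log T\Big)\le e^{-\gamma},\qquad\gamma=\frac{\lambda\eta\Delta}{32n}.$$
If instead $P_{t,i}<u/4$, then $e^{-\lambda\xi(P_{t+1,i})}\le3e^{-\lambda\xi(u/4)}$.

Hence $Y_t=e^{-\lambda\xi(P_{t,i})}\mathbb 1\{\sigma\ge t\}$ satisfies $\mathbb EY_{t+1}\le e^{-\gamma}\,\mathbb EY_t+3e^{-\lambda\xi(u/4)}$. Iterating gives
$$\mathbb EY_t\le e^{-\gamma t-\lambda\xi(u)}+3Te^{-\lambda\xi(u/4)}\le4Te^{-\lambda\xi(u)}.$$
The second condition in (9) gives $\gamma N\ge3\lambda u^{\beta-1}\ge\lambda(\xi(u/4)-\xi(u))$. So we also have $\mathbb EY_N\le4Te^{-\lambda\xi(u/4)}$.

By (3), both $\xi(u)-\xi(2u)$ and $\xi(u/4)-\xi(u/2)$ are at least $u^{\beta-1}/4=8(\log T)/\lambda$. By Markov's inequality, each of the events $\{\sigma\ge t,\ P_{t,i}>2u\}$ and $\{\sigma\ge N,\ P_{N,i}>u/2\}$ has probability at most $4T^{-7}$. A union bound over $t$ and $i$ finishes the proof. ∎

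**The levels.** Let $K=\lceil\log_2T\rceil$, $T_1=\lfloor T/(4K)\rfloor$ and $B'=Sd/L^3$. Then $T_1\ge T/L^2\ge T_0$ and $B'\ge\Lambda^2$. Condition (2) gives
$$\eta\sqrt{B'T_1}\ge\Lambda L^2,\qquad\Lambda\eta\le\sqrt{B'/T_1}.\tag{10}$$
A *block at level* $u\in(0,1]$ consists of $N(u)$ rounds with gap $\Delta(u)$, where
$$\Delta(u)=\max\Big\{\Lambda\eta u^{-\beta},\ \sqrt{\frac{B'}{uT_1}}\Big\},\qquad N(u)=\Big\lceil\frac{B'}{u\Delta(u)^2}\Big\rceil\le T_1 .$$
By (10), the second term attains the maximum if $\beta\le1/2$ or $u=1$. In those cases $N(u)=T_1$.

The first condition in (9) holds by definition. For the second,
$$N(u)\,\eta\,\Delta(u)\,u^{1-\beta}\ge\frac{B'\eta u^{-\beta}}{\Delta(u)}=\min\Big\{\frac{B'}\Lambda,\ \eta\sqrt{B'T_1}\,u^{1/2-\beta}\Big\}.$$
Consequently, (9) and $\Delta(u)\le1/12$ hold for all $u\in[u_*,1]$, where
$$u_*=\max\Big\{\frac{144B'}{T_1},\,u_\beta\Big\},\qquad u_\beta=\begin{cases}\big(\Lambda/(\eta\sqrt{B'T_1})\big)^{2/(1-2\beta)}&\text{if }\beta<1/2,\\0&\text{if }\beta=1/2,\\(12\Lambda\eta)^{1/\beta}&\text{if }\beta>1/2.\end{cases}$$
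By (10), $\eta\le L^{-10}$ and $T\ge d^4$, we have $1/T\le u_*\le1/(4n)$.

**The schedule.** After round $T_0$, begin a block at level $1$. All radii have equal mean losses up to round $T_0\le T_1$. So Lemma 6, with comparator $1$, gives
$$\frac{\Delta(1)}4\sum_{t\in\text{block}}\mathbb EQ_t\le\frac{2L^2}\eta+4\eta L^2T_1 .$$
By (9), the average of $\mathbb EQ_t$ over the block is at most $24L^2/\Lambda\le1/(16n)$. Cut the block just before a deterministic round $t$ with $\mathbb EQ_t\le1/(16n)$. This does not change the law of $Q_t$, so $Q_t\le1/(4n)$ with probability at least $3/4$.

Let $u_j=2^{-j}/(4n)$, and let $J<K$ be the index with $u_J\in[u_*,2u_*)$. Continue with one block at each of the levels $u_0,\dots,u_{J-1}$, and then $K$ blocks at level $u_J$. This uses at most $(2K+2)T_1\le T$ rounds in total. All later gaps are zero.

Apply Lemma 2 to these blocks in turn. With probability at least $3/4-2K/T^2$, we have $Q_t\le2nu$ throughout every block at level $u$. Each such block then contributes at most $2nuN(u)\Delta(u)^2\le4nB'$ to $\sum_tQ_t\Delta_t^2$, and the initial block contributes at most $B'$. Thus
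$$\sum_tQ_t\Delta_t^2\le9nKB'\le18Sd/L\le B/4 .$$
Lemma 7 now gives (8).

**The regret.** For $\beta\le1/2$, the last $K$ blocks give
$$\sum_t\Delta_t\ge KT_1\sqrt{\frac{B'}{2u_*T_1}},\qquad\text{with }KT_1\ge T/5 .$$
If $u_*=144B'/T_1$, which is always the case for $\beta=1/2$, this is $\Omega(T)$. Otherwise it is $\tilde\Omega(\sqrt{SdT/u_\beta})$, which is the claimed rate.

For $\beta>1/2$, the last block gives
$$\sum_t\Delta_t\ge\frac{B'}{u_J\Delta(u_J)}\ge\frac{B'}{2u_*}=\tilde\Omega\big(\min\{T,\ Sd\,\eta^{-1/\beta}\}\big).\qquad∎$$

### C.2 The upper bounds of Theorem 2

Write $p_t=P_{t,o}$, $\delta_t=\delta_{t,o}$ and $r_t=\langle A_t^*-A_t^o,\theta_*\rangle\in[0,2]$. In this subsection, sums run over the rounds with $Z_t=0$. The expected regret in these rounds is at most $\mathbb E\sum r_t$ plus the tuning regret.

On $\mathcal E$, optimism gives $\langle A_t^*-A_t^i,\theta_*\rangle\le2\sqrt{\alpha_i}\min\{1,\|A_t^i\|_{[t]}\}$ for all $i\ge o$. The elliptical potential lemma [1, Lemma 11] states that
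$$\sum_{t=1}^T\min\{1,\|A_t\|_{[t]}^2\}\le2d\log(1+T/d)\le2dL.\tag{11}$$
So $\sum\mathbb 1\{I_t=o\}r_t^2\le8L^2Sd$ on $\mathcal E$. Apply Lemma 7 to $\mathbb 1\{Z_t=0,I_t=o\}r_t^2/4$. It follows that
$$\sum p_tr_t^2\le\bar B:=L^3Sd\tag{12}$$
holds with probability at least $1-2/T$, and also in expectation.

Since $\bar\ell_{t,o}-\bar\ell_{t,i}\le r_t/4$ for all $i$, Lemma 5 gives
$$\mathbb E_t\delta_t\le\eta r_t/4+4\eta^2n^3.\tag{13}$$

**Lemma 3.** *For $\beta\ge1/2$, every $q$ and every $S\in[d]$, we have $\mathbb E\sum r_t=\tilde O(Sd\,\eta^{-1/\beta}+\eta T)$.*

*Proof.* Let $u=(\eta/800)^{1/\beta}$, so that $u\le\eta/800$ and $u^{\beta-1}=\eta/(800u)$. Define
$$U=\mathbb E\sum\frac u{p_t}\mathbb 1\{p_t\ge2u\}.$$
Since $2r_t\le p_tr_t^2/u+u/p_t$, (12) gives
$$\mathbb E\sum r_t\le\frac{\bar B}{2u}+\frac U2+2\,\mathbb E\sum\mathbb 1\{p_t<2u\}.\tag{14}$$

**Bounding $U$.** Let $z_t=\max\{0,\xi(u)-\xi(p_t)\}$ and $M=L\eta/u\ge1$. Then $z_t\le\xi(u)\le u^{\beta-1}\log(1/u)\le M$. Checking the cases $z_t=0$, $\delta_t\le z_t$ and $\delta_t>z_t$ shows that
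$$z_{t+1}^2\ge z_t^2-2z_t\delta_t+\min\{z_t,\delta_t\}^2\,\mathbb 1\{\delta_t\ge0\}.$$

Let $H_t=\eta^2z_t^2/(p_tM^2)$, and first suppose that $u<p_t\le1/(16n)$. A loss in $[0,1]$ with mean at least $1/4$ is at least $1/8$ with probability at least $1/7$. So with probability at least $p_t/7$,
$$\delta_t\ge\frac\eta{8p_t}-\eta n\ge\frac\eta{16p_t}.$$
Both $z_t$ and $\eta/(16p_t)$ are at most $M$, so their minimum is at least their product divided by $M$. The last term in the bound on $z_{t+1}^2$ therefore has conditional mean at least $H_t/1792$.

If $p_t\le u$, then $H_t=0$. If $p_t>1/(16n)$, then $H_t\le16n\eta^2$. Using (13), in all cases
$$\mathbb E_tz_{t+1}^2\ge z_t^2+\frac{H_t}{1792}-\frac{\eta z_tr_t}2-9M\eta^2n^3 .$$
By the AM–GM inequality, $\eta z_tr_t/2\le H_t/3584+224M^2p_tr_t^2$. Summing over $t$ and using (12) gives
$$\mathbb E\sum H_t=O(M^2\bar B+M\eta^2n^3T).$$
When $p_t\ge2u$, (3) gives $z_t\ge u^{\beta-1}/4=M/(3200L)$, so $H_t\ge\eta^2/((3200L)^2p_t)$. Hence $U=\tilde O(\bar B/u+\eta T)$.

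**Bounding the time spent below $2u$.** For $p\le4u$, let
$$y(p)=\log(\eta/p^\beta)>1,\qquad\omega(p)=\min\{y(p),3\log T\}^{-8}.$$
Define $\Psi(x)=\int_{\xi(4u)}^x\omega(f(s))\,ds$ for $x\ge\xi(4u)$, and $\Psi(x)=0$ otherwise. This function is nondecreasing and $1$-Lipschitz, and it is concave on $[\xi(4u),\infty)$.

We track $\Psi(\xi(p_t))$, which starts at zero. Let $\sigma$ be the first round in which the tuner draws $o$ while $p_t<T^{-2}$. Then $\mathbb P(\sigma\le T)\le1/T$. We replace the potential by zero after round $\sigma$, so that this draw does not increase it. Consider a round $t\le\sigma$.

*Case $p_t\ge2u$.* The potential can increase only if $I_t=o$, and then by at most $\eta/p_t$. If $p_t\ge6400u$, it remains zero, because (3) and $\beta\ge1/2$ give
$$\xi(4u)-\xi(p_t)\ge(8u)^{\beta-1}/2\ge u^{\beta-1}/8\ge\eta/p_t .$$
So the expected increase is at most $\eta\mathbb 1\{p_t<6400u\}\le6400\eta u/p_t$.

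*Case $p_t<2u$.* Here $p_{t+1}<4u$ by Lemma 5. If $I_t\ne o$, concavity shows that the potential falls by at least $\omega(p_t)\nu_t$. By Lemma 5 again,
$$\mathbb E_t[\nu_t\mathbb 1\{I_t\ne o\}]\ge\eta/4-4\eta^2n^3-\eta np_t\ge\eta/5 .$$

Now suppose that $I_t=o$ and $p_t\ge T^{-2}$. Then $y=y(p_t)$ satisfies $\log400\le y\le2\log T$. Put $p'=p_te^{-y/(2\beta)}$, so that $y(p')=3y/2\le3\log T$. Beyond $\xi(p')$, the slope of $\Psi$ is at most $(2/3)^8\omega(p_t)\le0.04\,\omega(p_t)$. Since $\beta\ge1/2$,
$$\xi(p')-\xi(p_t)\le p_t^{\beta-1}\int_{p'/p_t}^1s^{-3/2}\,ds\le2p_t^{\beta-1}e^{y/2}=\frac{2e^{-y/2}\eta}{p_t}\le\frac{0.1\,\eta}{p_t}.$$
As $\delta_t\le\eta/p_t$, the potential rises by at most $0.14\,\omega(p_t)\eta/p_t$. This happens with probability $p_t$. The expected change in this case is therefore at most
$$(0.14-0.2)\,\eta\,\omega(p_t)\le-0.06\,\eta\,(3\log T)^{-8}.$$

The potential is nonnegative, so summing the two cases gives $\mathbb E\sum_{t\le\sigma}\mathbb 1\{p_t<2u\}=\tilde O(U)$. The rounds after $\sigma$ add at most $1$ in expectation. Substituting in (14) proves the lemma. ∎

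**Lemma 4.** *For $\beta<1/2$, $q=0$ and $\eta$ satisfying (2), we have $\mathbb E\sum r_t=\tilde O\big(\sqrt{SdT}\,(\eta\sqrt{SdT})^{1/(1-2\beta)}\big)$.*

*Proof.* Let $\zeta=1/2-\beta$. The function $f^{-\zeta}$ has derivative $\zeta\sqrt f$, so it is concave. Hence
$$p_{t+1}^{-\zeta}\le p_t^{-\zeta}+\zeta\sqrt{p_t}\,\delta_t .$$
Put $J_t=\sqrt{p_t}\,\delta_t\mathbb 1\{p_t\ge1/T\}$ and $\lambda=1/(\eta n\sqrt T)$. Then $\lambda J_t\le1$, and Lemma 5 gives $\mathbb E_tJ_t^2\le2\eta^2n^2$. So $\mathbb E_te^{\lambda J_t}\le\exp(\lambda\mathbb E_tJ_t+2/T)$.

Combine Ville's inequality with (12), (13) and the Cauchy–Schwarz inequality. With probability at least $1-3/T$, (12) holds and, for all $t$,
$$n+\sum_{s\le t}J_s\le Y:=n+\eta\sqrt{\bar BT}+4\eta^2n^3T+\eta n\sqrt T\,(2+\log T).$$
By (2), $Y=\tilde O(\eta\sqrt{SdT})$.

Suppose that $Y^{1/\zeta}\le T$. Starting from $p_1^{-\zeta}\le n$, induction on $t$ gives $p_t\ge Y^{-1/\zeta}\ge1/T$ for all $t$ on this event. Then (12) yields $\sum r_t\le\sqrt{\bar BTY^{1/\zeta}}$. If $Y^{1/\zeta}>T$, the same bound holds because $\sum r_t\le2T$. The failure event adds at most $6$ to the expectation. ∎

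Under (2), the tuning regret $\tilde O(1/\eta+\eta T)$ is $\tilde O(\min\{\sqrt{SdT},Sd/\eta\})$. Together with $R_T\le2T$, Lemmas 3 and 4 give the upper bounds of Theorem 2. ∎

## D Analysis of `AdaLinUCB`

### Proof of Theorem 3

**Upper bound.** By optimism, (11) and the Cauchy–Schwarz inequality, the forced rounds contribute $\tilde O(d\sqrt{qT}+1)$. The tuning regret is $\tilde O(\sqrt T)$. It remains to bound $\mathbb E\sum_{t:Z_t=0}r_t$, and Lemma 3 bounds it by $\tilde O(Sd\sqrt T)$.

For the other bound, we use the fact from [13, Appendix D] that $\|A_t^i\|_{[t]}$ is nondecreasing in $i$. On $\mathcal E$ it gives $r_t^2\le4\alpha_o\min\{1,\|A_t^n\|_{[t]}^2\}$. Since $Z_t$ is independent of $r_t$, (11) yields
$$q\,\mathbb E\sum_{t=1}^Tr_t^2=\mathbb E\sum_{t=1}^TZ_tr_t^2=\tilde O(Sd).$$
Hence $\mathbb E\sum_tr_t=\tilde O(\sqrt{SdT/q})$.

**Lower bound.** Since $Sd\sqrt T\le T$, Theorem 1 with $\rho=\tilde O(\sqrt T)$ gives $\tilde\Omega(\min\{\sqrt{SdT/q},Sd\sqrt T\})$. This minimum exceeds $d\sqrt{qT}$ when $q<1/d$.

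For $q\ge1/d$, apply Lemma 1 with $k=n-1$ and the constant gap $\Delta=d/(2\sqrt{qT})\le1/12$. Then $B_k/\Delta^2\ge qT$. By Chebyshev's inequality, with probability at least $1/2$ there are at least $qT/2$ forced rounds after $T_0$.

Suppose that this happens and that $\mathcal G$ holds. Either all rounds are live, or the budget was exhausted by more than $qT$ plays of index $n$. In both cases, at least $qT/2$ live rounds after $T_0$ have $I_t=n$. Each of them loses $\Delta$ against $A_t^1$, so $\mathcal R_T(S)=\Omega(d\sqrt{qT})$. ∎

## E Supporting lemmas

Lemmas 5 and 6 use only that $\ell_t\in[0,1]$ has conditional mean $\bar\ell_{t,i}$ given $I_t=i$. They therefore apply to the ideal run as well.

**Lemma 5.** *In every round with $Z_t=0$, and for all $i\in[n]$,*
$$0\le\nu_t\le\eta n,\qquad P_{t+1,i}\le2P_{t,i},\qquad\mathbb E_t\delta_{t,i}^2\le\frac{\eta^2}{P_{t,i}}+\eta^2n^2,$$
$$\eta\langle\tilde P_t,\bar\ell_t\rangle-4\eta^2n^3\le\mathbb E_t\nu_t\le\eta\langle\tilde P_t,\bar\ell_t\rangle .$$

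*Proof.* Drop the index $t$, and write $P'$ for $P_{t+1}$. Let $\Sigma=\sum_iP_i^{2-\beta}\in[1/n,1]$ and $\bar\nu=\eta\langle\tilde P,\hat\ell\rangle$. Then $\bar\nu\le\eta/\Sigma\le\eta n$ and $\mathbb E_t\bar\nu=\eta\langle\tilde P,\bar\ell\rangle$.

Convexity of $f$ gives $P_i'\ge P_i-P_i^{2-\beta}\delta_i$. Summing over $i$ yields
$$0\le\sum_iP_i^{2-\beta}\delta_i=\Sigma\cdot(\bar\nu-\nu),$$
so $\nu\le\bar\nu$. Since $|(\log f)'|\le1$, we have $P_i'\le e^\nu P_i\le2P_i$. The second moment bound follows from $\delta_i^2\le\eta^2\hat\ell_i^2+\nu^2$.

Finally, $f''=(2-\beta)f^{3-2\beta}\le2f\le4P_i$ between $\xi(P_i)$ and $\xi(P_i')$. Taylor's theorem gives $P_i'\le P_i-P_i^{2-\beta}\delta_i+2P_i\delta_i^2$. Summing over $i$ gives $\bar\nu-\nu\le2n\sum_iP_i\delta_i^2$, whose conditional mean is at most $4\eta^2n^3$. ∎

The next lemma is the standard mirror descent bound, in a form that is uniform in $\beta$. Multiplying it by four bounds the tuning regret.

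**Lemma 6.** *For every $j\in[n]$ and $N\le T$,*
$$\mathbb E\sum_{t\le N:\,Z_t=0}\big(\langle P_t,\bar\ell_t\rangle-\bar\ell_{t,j}\big)\le\frac{n\log T}\eta+2\eta n^2N+1 .$$

*Proof.* Let $y=(1-1/T)e_j+P_1/T$, and consider the Bregman divergence
$$\Gamma_t=\sum_i\int_{P_{t,i}}^{y_i}\big(\xi(P_{t,i})-\xi(s)\big)\,ds\ge0 .$$
Since $P_1$ is uniform, $y_i\ge1/(nT)$ and $0\le\xi(s)\le1/s$, we have $\Gamma_1\le n\log T$.

As a function of $x=\xi(P_{t,i})$, the $i$-th term has derivative $y_i-f(x)$. Its second derivative is $f(x)^{2-\beta}$, which is at most $2P_{t,i}$ along the update. Hence
$$\Gamma_{t+1}-\Gamma_t\le\eta\langle y-P_t,\hat\ell_t\rangle+\sum_iP_{t,i}\delta_{t,i}^2 .$$
By Lemma 5, the last sum has conditional mean at most $2\eta^2n^2$. Take expectations and sum over $t$. Replacing $y$ by $e_j$ costs at most $1$. ∎

**Lemma 7.** *Let $Y_t\in[0,1]$ be determined by the end of round $t$. Each of the following holds with probability at least $1-1/T$:*
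$$\sum_tY_t\le2\sum_t\mathbb E_tY_t+\log T,\qquad\sum_t\mathbb E_tY_t\le2\sum_tY_t+2\log T .$$

*Proof.* On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. So $\exp\sum_{s\le t}(Y_s-2\mathbb E_sY_s)$ and $\exp\sum_{s\le t}(\mathbb E_sY_s/2-Y_s)$ are supermartingales. Markov's inequality gives both claims. ∎
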